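# Data-Based Policy Evaluation from One Noisy Trajectory, without a Model or a Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model-free policy for iterative tasks is constructed from a single noisy trajectory. The system is linear, periodic and possibly unstable, and its disturbances are independent with nondegenerate covariance. The trajectory may come from any causal controller that keeps states and inputs bounded. The policy combines stored inputs by solving a convex program, and it never observes a cost. Let $N$ be the number of stored iterations and $n\ge5$ the state dimension. We show that, for large $N$, with high probability and after a transient polynomial in $N$, the average closed-loop cost exceeds the recorded one by at most $O(N^{-2/n})$, simultaneously for all convex 1-Lipschitz stage costs. For $n\le4$ the rate is $N^{-1/2}$, with an extra logarithm when $n=4$. Apart from this logarithm, no method that is not told the cost can improve these rates. A variant attains the same rates in the long run for smooth contracting nonlinear systems and smooth costs.

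## I. Introduction

When a control task is repeated many times, the recorded states and inputs are often the best available description of the desired behavior. The controller that produced them may be an expensive optimizer, a learning algorithm or a person. It is natural to ask whether the record alone can replace this controller, and how long the record must be.

Rosolia, Zhang and Borrelli [1] gave a simple answer for deterministic linear systems with convex cost and constraints. Building on Learning Model Predictive Control [2], they label each stored state with its realized cost-to-go. The current state is written as the cheapest convex combination of stored states, and the same combination of stored inputs is applied. Related interpolations appear in vertex control [3] and in memory-based warm starts [4]. The analysis in [1] rests on the fact that each stored sample has one successor, which is also stored. With disturbances this is no longer true, and realized costs reward lucky samples. Disturbances are treated in [5] using a model. For deterministic nonlinear systems with a known cost, the lookup policies of [6], [7] have guarantees at every state, provided that the data cover the state space. In [6] a tolerance $\tau$ leads to a covering number of order $\tau^{-n}$.

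Imitation learning asks the same question when the cost is unknown. With continuous inputs, small errors may compound exponentially [8]. Existing guarantees for imitating predictive controllers use a smoothed, incrementally stable expert [9], or further queries to the expert [10]. Apprenticeship learning [11], [12] matches an expert for all costs in a given finite-dimensional family, and minimax rates have been studied for finite state spaces [13].

This paper determines the rate for noisy linear systems and the whole class of convex Lipschitz costs. The recorded controller may be discontinuous, randomized, history dependent and still learning. No stationarity or mixing of the record is assumed, and the inputs need not be persistently exciting. We assume that the record is bounded and that the disturbances are independent and nondegenerate. We keep the convex combination of [1], add a linear correction, and replace the realized costs by labels which the policy adjusts from its own past multipliers. The resulting bound does not depend on the system matrices, the input dimension or the recorded controller, and it depends only logarithmically on the task length. It concerns time averages after a transient. In particular, convex constraints are met approximately and on average.

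The main observation is that, although a noisy sample has no single successor, the stored samples can serve as random successors of one another through a doubly stochastic matrix. This matrix is unknown, but the labels can compete with all stochastic matrices at once. The proof uses an idea from martingale and weak transport [14], [15], the entropy bound of Bronshtein [16], and the fixed-point reduction for swap regret [17], [18].

Section II states the problem and Section III describes the policy. Section IV proves its properties. Section V shows by examples that realized costs fail as labels and that the rate cannot be improved. Nonlinear systems are treated in the Appendix.

## II. Problem Formulation

Consider the unknown system
$$x_{t+1}=A_tx_t+B_tu_t+w_t, \tag{1}$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^d$. The matrices are periodic with known period $p\ge1$, and one period is called an *iteration*. We write $z_t=(x_t,u_t)$, and $|\cdot|$ is the Euclidean norm.

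**Assumption 1.** The disturbances $w_t$ are independent. Their unknown laws $\nu_t$ are $p$-periodic and have covariance at least $\sigma^2I$, where $\sigma>0$.

We are given $N\ge2$ consecutive iterations of (1). Stored quantities carry superscripts:
$$z^i=(x^i,u^i),\qquad i=0,\dots,Np-1. \tag{2}$$

**Assumption 2.** The record is causal: there is a filtration $(\mathcal F_i)$ such that $z^i$ is $\mathcal F_i$-measurable, while $w^i$ is $\mathcal F_{i+1}$-measurable and independent of $\mathcal F_i$. Almost surely, $|z^i|\le1$ for all $i$ and $|x^{Np}|\le1$.

The policy is then run on (1) with fresh disturbances, from a state with $|x_0|\le1$. Let $\mathcal H$ be the set of $p$-periodic sequences $h=(h_t)$ of convex 1-Lipschitz functions on $\mathbb R^{n+d}$. Our goal is to bound, for all $h\in\mathcal H$ at once, the *excess cost*
$$\Delta_T(h)=\frac1T\sum_{t=0}^{T-1}h_t(z_t)-\frac1{Np}\sum_{i=0}^{Np-1}h_i(z^i). \tag{3}$$
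The relevant rate is
$$r_N=\begin{cases}N^{-1/2}, & n\le3,\\ N^{-1/2}\ln N, & n=4,\\ N^{-2/n}, & n\ge5.\end{cases}$$

**Remark 1.** The case $p=1$ is one trajectory of a time-invariant system. A task that restarts from a random initial state is obtained by setting $A_{p-1}=0$ and $B_{p-1}=0$, so that $w_{p-1}$ is the new initial state.

**Remark 2.** The unit radius in Assumption 2 is a choice of scale. After rescaling, the assumption holds for any causal controller that robustly satisfies bounded constraints.

## III. Proposed Approach

We first define the safe sets and the $Q$-function. We then give the policy and the rule that updates its labels.

### A. Safe Set

Let $\mathcal I_t$ be the set of the $N$ stored indices congruent to $t$ modulo $p$. Following [1], the convex safe set is
$$\mathcal{CS}_t=\operatorname{Conv}\{x^i:i\in\mathcal I_t\}.$$
Disturbances may push the state out of this set. To measure and correct such excursions, let $\bar x_t$ be the mean of the states $x^i$, $i\in\mathcal I_t$, and define
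$$S_t=\frac1N\sum_{i\in\mathcal I_t}(x^i-\bar x_t)(x^i-\bar x_t)^\top,\qquad K_t=\frac1N\sum_{i\in\mathcal I_t}u^i(x^i-\bar x_t)^\top S_t^{-1}.$$
Invertibility of $S_t$ is addressed in Proposition 2. We set
$$\|e\|_t=(e^\top S_t^{-1}e)^{1/2},\qquad D=2\max_t\|S_t^{-1/2}\|.$$
Then $\|e\|_t\le D|e|/2$, so any two points of the unit ball are within distance $D$ in each of these norms. Since $S_t\preceq I$, we have $D\ge2$. We write $\operatorname{dist}_t(x)$ for the distance from $x$ to $\mathcal{CS}_t$ in the norm $\|\cdot\|_t$.

### B. Q-function

Let $\Lambda_t\subset\mathbb R^{Np}$ be the set of probability vectors supported on $\mathcal I_t$. Given *labels* $J\in\mathbb R^{Np}$, define
$$Q_t(x;J)=\min_{\lambda\in\Lambda_t}\ J^\top\lambda+\Big\|x-\sum_i\lambda_ix^i\Big\|_t. \tag{4}$$
This is the linear program of [1] with the interpolation constraint replaced by a penalty.

In $x$, the function $Q_t$ is convex and 1-Lipschitz for $\|\cdot\|_t$. In $J$, it is concave and nondecreasing. Moreover, $Q_t(x^k;J)\le J_k$ for $k\in\mathcal I_t$, and
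$$\operatorname{dist}_t(x)\le Q_t(x;J)-\min_{k\in\mathcal I_t}J_k\le\operatorname{dist}_t(x)+D. \tag{5}$$
The upper bound follows by putting all the weight on a sample with the smallest label.

### C. Data-Based Policy

At time $t$, let $\lambda_t$ be the least-norm minimizer of (4) at $x=x_t$, for the current labels. We apply
$$u_t=\sum_i\lambda_{t,i}u^i+K_te_t,\qquad e_t=x_t-\sum_i\lambda_{t,i}x^i. \tag{6}$$
The split into a nominal input and a linear correction is the one used in tube-based control [19].

### D. Label Update

Fix an integer $H\ge2$, and set $\gamma=1-1/H$ and $\eta=p/(DH^3)$. Time is divided into *epochs* $b=0,1,\dots$ of $H$ iterations each. During epoch $b$ the labels are held at $J^b$. At its end we record how much each sample was overused:
$$g^b=\frac1{Hp}\sum_{t\in\text{epoch }b}\lambda_t-\frac{\mathbf 1}{Np}.$$

For each stored index $i$, define a probability distribution on pairs $(k,s)$, where $k$ is a stored index and $s\in\{0,1\}$, by
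$$\pi_i^b(k,s)\propto\exp\Big(\eta\sum_{b'<b}g_i^{b'}\big(\gamma J_k^{b'}+2Ds\big)\Big). \tag{7}$$
The labels $J^b$ solve the linear system
$$J_i^b=\sum_{k,s}\pi_i^b(k,s)\big(\gamma J_k^b+2Ds\big). \tag{8}$$
The right side is a contraction in the maximum norm which maps $[0,2DH]^{Np}$ into itself. Hence the solution is unique and lies in this box.

Equation (8) has the form $J=c+\gamma PJ$ with $P$ row-stochastic. The labels are therefore the discounted cost-to-go of a Markov chain on the stored samples. In [1] the chain is the time shift and $c$ is the recorded stage cost. Here both are computed from past multipliers. The policy uses neither the matrices, nor the laws $\nu_t$, nor $\sigma$, nor any cost.

## IV. Properties

We show that the record is almost invariant, that the closed loop is bounded, and that the record carries a doubly stochastic successor matrix. A regret bound for the labels then gives the main theorem.

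Let $y^i=A_ix^i+B_iu^i$. Conditioning on $\mathcal F_i$ in Assumption 2 shows that, almost surely,
$$|y^i+w|\le1\quad\text{for }\nu_i\text{-almost every }w. \tag{9}$$
In particular $\sigma\le1$. Define the *defect* of the record as
$$\varepsilon=\max_t\sup_\varphi\frac1N\Big|\sum_{i\in\mathcal I_t}\int\varphi(y^i+w)\,d\nu_t(w)-\sum_{k\in\mathcal I_{t+1}}\varphi(x^k)\Big|, \tag{10}$$
where $\varphi$ ranges over the convex 1-Lipschitz functions on $\mathbb R^n$.

**Proposition 1.** *(Near invariance)* Let Assumptions 1–2 hold and $\delta\in(0,1)$. There is a constant $C_n$, depending only on $n$, such that with probability at least $1-\delta$,
$$\varepsilon\le\varepsilon_N:=C_n\Big(r_N+\sqrt{\ln(2p/\delta)/N}\Big).$$

*Proof.* Fix $t$. For a bounded function $\psi$ on the unit ball, let
$$Z(\psi)=\frac1N\sum_{i\in\mathcal I_t}\Big(\int\psi(y^i+w)\,d\nu_t(w)-\psi(x^{i+1})\Big).$$
The summands are martingale differences with conditional range at most $2\|\psi\|_\infty$. The Azuma–Hoeffding inequality gives
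$$\mathbb P\big(|Z(\psi)|>\|\psi\|_\infty\sqrt{2v/N}\big)\le2e^{-v}. \tag{11}$$

We may assume $\varphi(0)=0$. By Bronshtein's theorem [16], these functions admit, in the supremum norm on the unit ball, a $2^{-j}$-net with at most $\exp(a_n2^{jn/2})$ elements, where $a_n$ depends only on $n$. Let $\varphi_j$ be an element of this net closest to $\varphi$, with $\varphi_0=0$. The differences $\varphi_j-\varphi_{j-1}$ have norm at most $3\cdot2^{-j}$, and there are at most $\exp(2a_n2^{jn/2})$ of them.

Apply (11) to each difference with $v_j=2a_n2^{jn/2}+j+\ln(2p/\delta)$. With probability at least $1-\delta/p$, for all $\varphi$ and $j_0$,
$$|Z(\varphi)|\le2^{1-j_0}+\sum_{j=1}^{j_0}3\cdot2^{-j}\sqrt{2v_j/N}.$$
Choosing $j_0=\lceil\log_2N^{2/\max(n,4)}\rceil$ gives a bound of the stated order.

Finally, the states $x^{i+1}$, $i\in\mathcal I_t$, are those indexed by $\mathcal I_{t+1}$, except that $x^{Np}$ may replace $x^0$. This changes the average by at most $2/N$. A union bound over the $p$ values of $t$ completes the proof. ∎

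The next result shows that the regression gain of a bounded noisy record is stabilizing. It is an empirical version of the covariance argument used in [20].

**Proposition 2.** *(Feasibility and boundedness)* Let Assumptions 1–2 hold and suppose $8\varepsilon\le\sigma^2$. Set $\alpha=\sigma^2/4$. Then $S_t\succeq\sigma^2I/2$, and for every $e$,
$$\|(A_t+B_tK_t)e\|_{t+1}\le(1-\alpha)\|e\|_t,\qquad|(e,K_te)|\le\|e\|_t. \tag{12}$$
For any labels, the policy (6) is defined at every state, and almost surely $|z_t|\le1+12/\sigma^3$ for all $t$.

*Proof.* Let $Y_t$ be the empirical covariance of the points $y^i$, $i\in\mathcal I_t$, and let $v$ be a unit vector. On the unit ball, the function $(v^\top(x-\bar x_{t+1}))^2/4$ agrees with a convex 1-Lipschitz function. A second moment is at least the corresponding variance, so (9) and (10) give
$$v^\top Y_tv+\sigma^2\le v^\top S_{t+1}v+4\varepsilon.$$
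Using also $S_{t+1}\preceq I$, we obtain
$$0\preceq Y_t\preceq S_{t+1}-\sigma^2I/2\preceq(1-\alpha)^2S_{t+1}.$$
This holds for every $t$ and proves the bound on $S_t$. In particular, $D/\alpha\le12/\sigma^3$.

Given $e$, the numbers $a_i=(x^i-\bar x_t)^\top S_t^{-1}e$, $i\in\mathcal I_t$, have mean zero and mean square $\|e\|_t^2$. They satisfy
$$(e,K_te)=\frac1N\sum_ia_iz^i,\qquad(A_t+B_tK_t)e=\frac1N\sum_ia_iy^i.$$
The first identity gives $|(e,K_te)|\le\|e\|_t$. By the second identity and the Cauchy–Schwarz inequality, for every $v$,
$$|v^\top(A_t+B_tK_t)e|\le\|e\|_t(v^\top Y_tv)^{1/2}\le(1-\alpha)\|e\|_t(v^\top S_{t+1}v)^{1/2}.$$
This proves (12).

In closed loop,
$$x_{t+1}=\xi_t+(A_t+B_tK_t)e_t,\qquad\xi_t=\sum_i\lambda_{t,i}(y^i+w_t), \tag{13}$$
and $|\xi_t|\le1$ by (9). Thus $\|e_{t+1}\|_{t+1}\le D+(1-\alpha)\|e_t\|_t$. Since $\|e_0\|_0\le D$, induction gives $\|e_t\|_t\le D/\alpha$. The bound on $z_t$ follows from (6) and (12). ∎

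We now construct the matrix that replaces the time shift of the deterministic analysis. For a vector $v\in\mathbb R^{Np}$, let $\operatorname{av}(v)$ be the average of its entries.

**Proposition 3.** *(Successors)* Under the hypotheses of Proposition 2, there are a doubly stochastic matrix $P^*$ and a vector $m\in[0,D]^{Np}$ with $\operatorname{av}(m)\le D\varepsilon/2$ such that, for all labels $J$ and all $i$,
$$\int Q_{i+1}(y^i+w;J)\,d\nu_i(w)\le(P^*J)_i+m_i. \tag{14}$$

*Proof.* Fix $t$. For $i\in\mathcal I_t$, denote the left side of (14) by $f_i(J)$. It depends only on the labels indexed by $\mathcal I_{t+1}$, and we restrict $J$ to these coordinates. The function $f_i$ is finite, concave and nondecreasing, and $f_i(J+a\mathbf 1)=f_i(J)+a$. By (9), $f_i(J)\le\min_kJ_k+D$. Consider
$$F(J)=\frac1N\sum_{i\in\mathcal I_t}f_i(J)-\frac1N\sum_{k\in\mathcal I_{t+1}}J_k.$$
The function $Q_{t+1}(\cdot;J)$ is convex and $(D/2)$-Lipschitz, and $Q_{t+1}(x^k;J)\le J_k$. Hence (10) gives $F(J)\le D\varepsilon/2$.

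The function $F$ is unchanged by adding a constant to $J$. On the set $\{\min_kJ_k=0\}$ it is at most $D-\frac1N\sum_kJ_k$. It therefore attains its maximum at some $J^*$. By the sum rule for supergradients, there are $q_i\in\partial f_i(J^*)$ with $\sum_{i\in\mathcal I_t}q_i=\mathbf 1$. Monotonicity and the translation property show that each $q_i$ is a probability vector.

Set $m_i=f_i(J^*)-q_i^\top J^*$. Then $f_i(J)\le q_i^\top J+m_i$ for all $J$. Taking $J=0$ shows $m_i\ge0$, and the bound $f_i(J^*)\le\min_kJ^*_k+D$ shows $m_i\le D$. The mean of $m_i$ over $\mathcal I_t$ equals $F(J^*)\le D\varepsilon/2$.

Repeat the construction for $t=0,\dots,p-1$, and take the vectors $q_i$, padded with zeros, as the rows of $P^*$. ∎

**Proposition 4.** *(Labels)* Consider the update (7)–(8). For every number of epochs $M\ge1$, every row-stochastic matrix $P$ and every $c\in[0,2D]^{Np}$,
$$\frac1M\sum_{b<M}(g^b)^\top\big(\gamma PJ^b+c-J^b\big)\le D\Big(\frac1{2H}+\frac{H^3N\ln(2Np)}M\Big). \tag{15}$$

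*Proof.* Fix $i$. Rule (7) is the exponential weights algorithm [21] on $2Np$ alternatives, with gains $g_i^b(\gamma J_k^b+2Ds)$. In epoch $b$ these gains lie in an interval of length $2DH|g_i^b|$. By (8), their mean under $\pi_i^b$ is $g_i^bJ_i^b$.

The logarithm of the normalizing sum in (7) starts at $\ln(2Np)$. By Hoeffding's lemma, it increases in epoch $b$ by at most
$$\eta g_i^bJ_i^b+\eta^2D^2H^2(g_i^b)^2/2.$$
Its final value is at least $\eta$ times the total gain of any fixed pair $(k,s)$. Averaging over $k$ with weights $P_{ik}$, and over $s$ with mean $c_i/(2D)$, gives
$$\sum_{b<M}g_i^b\big(\gamma PJ^b+c-J^b\big)_i\le\frac{\ln(2Np)}\eta+\frac{\eta D^2H^2}2\sum_{b<M}(g_i^b)^2.$$

The average multiplier of an epoch has mass $1/p$ on each set $\mathcal I_t$, so its squared norm is at most $1/p$. Centering does not increase the norm, and thus $|g^b|^2\le1/p$. Summing over $i$ and substituting $\eta=p/(DH^3)$ proves (15). ∎

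**Theorem 1.** *(Cost)* Consider system (1) in closed loop with (6)–(8). Let Assumptions 1–2 hold, let $\delta\in(0,1/2)$, and suppose $8\varepsilon_N\le\sigma^2$. With probability at least $1-2\delta$, we have $|z_t|\le1+12/\sigma^3$ for all $t$, and for every $M\ge1$ and $T=MHp$,
$$\sup_{h\in\mathcal H}\Delta_T(h)\le\frac{12}{\sigma^3}\Big(\frac{\varepsilon_N}2+\frac6H+\frac{2H^3N\ln(2Np/\delta)}M\Big). \tag{16}$$
In particular, let $H=\max\{2,\lceil1/r_N\rceil\}$. At the end of every epoch after the first $H^5N\ln(2Np/\delta)$ iterations,
$$\sup_{h\in\mathcal H}\Delta_T(h)\le\frac{C_n'}{\sigma^3}\Big(r_N+\sqrt{\frac{\ln(2p/\delta)}N}\Big), \tag{17}$$
where $C_n'$ depends only on $n$.

*Proof.* By Proposition 1, we may condition on a record with $\varepsilon\le\varepsilon_N$. Propositions 2 and 3 then apply. Fix $h\in\mathcal H$. Since $T$ is a multiple of $p$, we may add constants so that $h_t(0)=1$. The vector with entries $\hat h_i=h_i(z^i)$ then lies in $[0,2]^{Np}$.

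*One step.* Let $t$ belong to epoch $b$, and write $J=J^b$. By (4), (12), (13) and the convexity of $h_t$,
$$\begin{aligned}
Q_t(x_t;J)&=J^\top\lambda_t+\|e_t\|_t,\\
Q_{t+1}(x_{t+1};J)&\le Q_{t+1}(\xi_t;J)+(1-\alpha)\|e_t\|_t,\\
h_t(z_t)&\le\hat h^\top\lambda_t+\|e_t\|_t.
\end{aligned}$$
Let $\mathbb E_t$ denote expectation given everything that precedes $w_t$. Convexity of $Q_{t+1}$ and (14) give
$$\mathbb E_tQ_{t+1}(\xi_t;J)\le\lambda_t^\top(P^*J+m).$$
Set $\zeta_t=Q_{t+1}(\xi_t;J)-\mathbb E_tQ_{t+1}(\xi_t;J)$. When these relations are combined, the terms in $\|e_t\|_t$ cancel:
$$\alpha h_t(z_t)+Q_{t+1}(x_{t+1};J^b)-Q_t(x_t;J^b)\le\lambda_t^\top V^b+\zeta_t, \tag{18}$$
where $V^b=\alpha\hat h+m+P^*J^b-J^b$. We average (18) over $t<T$ and bound three contributions.

*The $Q$-terms.* They telescope within each epoch. By (5), the sum over epoch $b$ is at least
$$\operatorname{dist}_0(x_{(b+1)Hp})-\operatorname{dist}_0(x_{bHp})-D.$$
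Since $\operatorname{dist}_0(x_0)\le D$, their time average is at least $-(M+1)D/T\ge-2D/H$.

*The label terms.* The average of $\lambda_t^\top V^b$ over epoch $b$ is $\operatorname{av}(V^b)+(g^b)^\top V^b$. Because $P^*$ is doubly stochastic,
$$\operatorname{av}(V^b)=\alpha\operatorname{av}(\hat h)+\operatorname{av}(m)\le\alpha\operatorname{av}(\hat h)+D\varepsilon/2.$$
Let $c=\gamma(\alpha\hat h+m)$, which lies in $[0,2D]^{Np}$. Then
$$\gamma V^b=(\gamma P^*J^b+c-J^b)+J^b/H.$$
Since $\|e_t\|_t\ge\operatorname{dist}_t(x_t)$, inequality (5) gives $(J^b)^\top\lambda_t\le\min_{k\in\mathcal I_t}J_k^b+D$. Hence $(g^b)^\top J^b\le D$. Proposition 4 and $\gamma\ge1/2$ now yield
$$\frac1M\sum_{b<M}(g^b)^\top V^b\le D\Big(\frac3H+\frac{2H^3N\ln(2Np)}M\Big).$$

*The martingale terms.* The variables $\zeta_t$ do not depend on $h$. They are martingale differences with conditional range at most $D$, because $|\xi_t|\le1$. By Hoeffding's lemma,
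$$\exp\Big(\frac8{DH}\sum_{t<T}\zeta_t-\frac{8T}{H^2}\Big)$$
is a supermartingale in $T$. By the maximal inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$. On this event, for all $M$,
$$\frac1T\sum_{t<T}\zeta_t\le D\Big(\frac1H+\frac{\ln(1/\delta)}M\Big).$$

Adding the three bounds, dividing by $\alpha$ and using $D/\alpha\le12/\sigma^3$ proves (16). If $M\ge H^4N\ln(2Np/\delta)$, the last term in parentheses in (16) is at most $2/H$, and (17) follows. ∎

For $n\ge5$ the transient lasts $O(N^{1+10/n}\ln(2Np/\delta))$ iterations. The cost in Theorem 1 may be chosen after both trajectories have been observed.

For instance, let $h_t$ be the distance to the convex hull of the stored pairs $z^i$, $i\in\mathcal I_t$. Then (17) bounds the average violation of every convex constraint that the record satisfies. The fraction of time steps with a violation larger than $\tau$ is at most the right side of (17) divided by $\tau$.

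## V. Examples

The first example explains why the labels must be changed. The second shows that the rate in Theorem 1 is sharp.

### A. Example I: Realized Costs as Labels

Let $n=d=1$ and $p=2$, with disturbances uniform on $\{\pm1/3\}$. Each iteration starts from a state uniform on $\{\pm1/3\}$, moves to $x_1=u_0+w_0$, and pays $x_1^2/2$. The recorded controller draws $u_0$ uniformly from $\{0,1/3\}$ and applies $u_1=0$. Its expected cost per iteration is $1/12$.

The input $u_0=0$ always costs $1/18$. The input $u_0=1/3$ costs $0$ or $2/9$, with equal probability. With probability tending to one, the record contains an iteration of cost zero from each initial state. A policy that minimizes interpolated realized costs then always applies $u_0=1/3$, and its expected cost is $1/9$. The loss does not vanish as $N$ grows.

### B. Example II: The Effect of Data

Consider any rule, possibly randomized, that chooses inputs from the record and from its own past. It may know the system matrices and the law of the disturbances. It is not told the cost or the recorded controller.

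**Theorem 2.** *(Lower bound)* For each $n$ there is $c_n>0$ with the following property. Let $N$ be sufficiently large and $T\ge N$. For every such rule, there are an instance of Assumptions 1–2 with $p=d=1$ and $\sigma^2=1/(12n)$, and a cost $h\in\mathcal H$ fixed before the record is drawn, such that
$$\mathbb P\big(\Delta_T(h)\ge c_nN^{-2/\max(n,4)}\big)\ge1/8.$$
The recorded controller is a deterministic state feedback which is optimal for $h$.

*Proof.* Take $A=0$ and $B=0$. Let the disturbances and the initial states be independent and uniform on a grid $\mathcal G$, with $q\ge2$ equally spaced points per coordinate spanning $[-1/(2\sqrt n),1/(2\sqrt n)]$. The spacing is $\ell=1/(\sqrt n(q-1))$. The grid lies in the ball of radius $1/2$, and the covariance is at least $I/(12n)$.

Suppose $n\ge5$, and take $q=\lceil(2N)^{1/n}\rceil$. Then $|\mathcal G|\ge2N$ and $\ell^2\ge(2N)^{-2/n}/n$. Draw independent uniform signs $s(a)$ for $a\in\mathcal G$. The recorded controller is $u=s(x)/2$, and the cost is
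$$h(x,u)=\frac12\max_{a\in\mathcal G}\Big(2a^\top x-|a|^2+\ell^2\big|u-s(a)/2\big|\Big).$$
This function is convex and 1-Lipschitz. At a grid point $x$, the term $a=x$ gives
$$h(x,u)\ge\frac{|x|^2}2+\frac{\ell^2}2\big|u-s(x)/2\big|.$$
Equality holds at $u=s(x)/2$, since $2a^\top x-|a|^2\le|x|^2-\ell^2$ for $a\ne x$. The recorded controller is therefore optimal, and $\Delta_T(h)\ge\ell^2U/2+W$, where
$$U=\frac1T\sum_{t<T}\min\{1,|u_t-s(x_t)/2|\},\qquad W=\frac1{2T}\sum_{t<T}|x_t|^2-\frac1{2N}\sum_{i<N}|x^i|^2.$$

With probability at least $1/2$, the state $x_t$ does not occur in the record. In that case $s(x_t)$ is independent of everything the rule has seen, and the corresponding term of $U$ has conditional mean at least $1/2$. Thus $\mathbb EU\ge1/4$. Since $U\le1$, we get $\mathbb P(U\ge1/8)\ge1/7$.

The variable $W$ has mean zero and variance at most $2/N$. As $N\ell^4\to\infty$, Chebyshev's inequality gives $\mathbb P(|W|>\ell^2/32)\to0$. For large $N$ we conclude that $\Delta_T(h)\ge\ell^2/32$ with probability at least $1/8$. This holds on average over the signs, and hence for one fixed choice of them.

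For $n\le4$, take $q=2$, the controller $u=0$, and $h$ equal to the first coordinate of the state. The closed-loop average is nonnegative with probability at least $1/2$. Independently, by the central limit theorem, the recorded average is at most $-1/(4\sqrt{nN})$ with probability at least $1/4$ for large $N$. ∎

For $n\le4$ this lower bound reflects the fluctuation of the recorded cost itself. For $n\ge5$ it reflects missing information about the controller, and it holds even when the model is known.

## VI. Conclusions

We have shown that one bounded trajectory of a linear system with independent, nondegenerate disturbances suffices to match the controller that produced it, on average and for all convex Lipschitz costs at once. The policy needs no model and no cost. Its rate is optimal among methods that are not told the cost, up to a logarithm when $n=4$. The guarantee starts after a polynomial transient, whose length we have not shown to be optimal, and it does not enforce constraints at every step.

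## VII. Appendix

In this Appendix we treat unknown nonlinear systems
$$x_{t+1}=f(x_t,u_t,w_t),$$
with $p=1$ and independent disturbances of arbitrary common law $\nu$. Contraction replaces the regression gain, and smoothness of the cost replaces convexity. The input set is arbitrary.

**Assumption 3.** For all $u$ and $w$, the map $f(\cdot,u,w)$ is $\rho$-Lipschitz and its Jacobian is $L$-Lipschitz, for known constants $\rho\in(0,1)$ and $L\ge1$. The record is causal, $|x^i|\le1$ almost surely for $i=0,\dots,N$, and $|x_0|\le1$.

Let $\mathcal H'$ be the set of costs $h(x,u)$ such that $|h|\le1$, $|\nabla_xh|\le1$, and $\nabla_xh$ is 1-Lipschitz in $x$. No regularity in $u$ is required. Define $\varepsilon$ by (10), with $y^i(w)=f(x^i,u^i,w)$ in place of $y^i+w$. Proposition 1 remains valid, since its proof uses neither linearity nor the covariance bound.

*Policy.* Set $\beta=(1-\rho)/L$. Each label is now an affine function $\theta_k(e)=J_k+v_k^\top e$ with $|v_k|\le\beta$. Define
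$$Q(x;\theta)=\min_k\ \theta_k(x-x^k)+|x-x^k|^2.$$
At time $t$ we choose a minimizing index $i_t$, apply $u_t=u^{i_t}$, and set $e_t=x_t-x^{i_t}$.

*Label update.* Let $\mathcal A$ be the set of affine maps $\theta\mapsto\theta'$ of the form
$$J_i'=\gamma\sum_kP_{ik}J_k+\sum_ka_{ik}^\top v_k+c_i,\qquad v_i'=\sum_kF_{ik}v_k+o_i,$$
where $\gamma=1-1/H$, the matrix $P$ is row-stochastic, and
$$\sum_k|a_{ik}|\le2,\qquad|c_i|\le\frac5{1-\rho},\qquad\sum_k\|F_{ik}\|\le\rho,\qquad|o_i|\le(1-\rho)\beta.$$
The coefficients range over a compact convex set. Solving first for $v$ and then for $J$ shows that each map has a unique fixed point. These fixed points are uniformly bounded and satisfy $|v_k|\le\beta$.

In epoch $b$, of length $H$, we use the fixed point $\theta^b$ of a map $\Phi^b\in\mathcal A$, where $\Phi^0$ is arbitrary. We then form the linear functional
$$G_b(\theta)=\frac1H\sum_{t\in\text{epoch }b}\theta_{i_t}(e_t)-\frac1N\sum_k\theta_k(0).$$
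The map $\Phi^{b+1}$ is obtained by one step of projected gradient ascent on $\Phi\mapsto G_b(\Phi\theta^b)$, with step size $(b+1)^{-1/2}$. For affine gains with bounded gradients on a compact convex set, this method has regret $O(\sqrt M)$ [22]. Since $\Phi^b\theta^b=\theta^b$, it follows that
$$\sup_{\Phi\in\mathcal A}\frac1M\sum_{b<M}G_b(\Phi\theta^b-\theta^b)\le O(M^{-1/2}). \tag{19}$$

**Theorem 3.** *(Cost)* Let Assumption 3 hold and $H\ge2$. Almost surely,
$$\limsup_{T\to\infty}\ \sup_{h\in\mathcal H'}\Delta_T(h)\le\frac{24L}{(1-\rho)^4}\Big(\varepsilon+\frac1H\Big),$$
and $\varepsilon\le\varepsilon_N$ with probability at least $1-\delta$.

*Proof.* Let $R=2/(1-\rho)$. Contraction gives $|x_{t+1}-x^k|\le\rho|e_t|+2$, so $|x_t-x^k|\le R$ for all $t$ and $k$. Consequently,
$$-1/4\le Q(x_t;\theta)-\min_kJ_k\le R+R^2. \tag{20}$$
This interval has length at most $2R^2$.

*Successors.* For measurable maps $q_i$ from disturbances to probability vectors, consider
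$$\Psi(q,\theta)=\frac1N\sum_{i,k}\int q_{ik}(w)\Big(\theta_k(y^i(w)-x^k)+|y^i(w)-x^k|^2\Big)d\nu-\frac1N\sum_kJ_k.$$
The function $Q(\cdot;\theta)$ equals $|x|^2$ minus a convex 3-Lipschitz function, and $Q(x^k;\theta)\le J_k$. Hence (10) gives $\min_q\Psi(q,\theta)\le5\varepsilon$ for all labels.

The maps $q$ form a weakly compact convex subset of $L^2(\nu)$, and $\Psi$ is continuous and affine in each argument. By Sion's minimax theorem [23], a single $q$ satisfies $\Psi(q,\theta)\le5\varepsilon$ for all labels. For this $q$, set
$$P_{ik}=\int q_{ik}\,d\nu,\qquad a_{ik}=\int q_{ik}\,(y^i-x^k)\,d\nu,$$
$$F_{ik}=\int q_{ik}\,\partial_xf(x^i,u^i,w)^\top d\nu,\qquad m_i=\frac1{1-\rho}\sum_k\int q_{ik}|y^i-x^k|^2d\nu.$$
We have $m_i\le4/(1-\rho)$. Taking $\theta=0$ gives $\operatorname{av}(m)\le5\varepsilon/(1-\rho)$.

Fix $h\in\mathcal H'$ and let $\kappa=(1-\rho)\beta$. Define the map $\Phi^*$ by
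$$J_i'=\sum_k\big(P_{ik}J_k+a_{ik}^\top v_k\big)+m_i+\kappa h(z^i),\qquad v_i'=\sum_kF_{ik}v_k+\kappa\nabla_xh(z^i).$$
Then $\gamma\Phi^*\in\mathcal A$. Writing $\bar h$ for the recorded average cost, we also have
$$\operatorname{av}(J'-J)=\Psi(q,\theta)+\rho\operatorname{av}(m)+\kappa\bar h\le\frac{5\varepsilon}{1-\rho}+\kappa\bar h. \tag{21}$$

*One step.* Let $i=i_t$ and write $x_{t+1}=y^i(w_t)+\omega$. Assumption 3 gives
$$|\omega|\le\rho|e_t|,\qquad|\omega-\partial_xf(x^i,u^i,w_t)e_t|\le L|e_t|^2/2.$$
By convexity of the square,
$$|y^i+\omega-x^k|^2\le\frac{|y^i-x^k|^2}{1-\rho}+\rho|e_t|^2.$$
We bound the minimum defining $Q(x_{t+1};\theta)$ by the average over $k$ with weights $q_{ik}(w_t)$. We also use
$$h(z_t)\le h(z^i)+\nabla_xh(z^i)^\top e_t+|e_t|^2/2.$$
Finally, we subtract $Q(x_t;\theta)=\theta_i(e_t)+|e_t|^2$. The total coefficient of $|e_t|^2$ is $\rho+\beta L/2+\kappa/2-1\le0$. Therefore
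$$\kappa h(z_t)+\mathbb E_tQ(x_{t+1};\theta^b)-Q(x_t;\theta^b)\le(\Phi^*\theta^b-\theta^b)_{i_t}(e_t). \tag{22}$$

*Averaging.* By (21), the average of the right side of (22) over epoch $b$ is at most
$$G_b(\Phi^*\theta^b-\theta^b)+\frac{5\varepsilon}{1-\rho}+\kappa\bar h.$$
Moreover,
$$\gamma G_b(\Phi^*\theta^b-\theta^b)=G_b(\gamma\Phi^*\theta^b-\theta^b)+G_b(\theta^b)/H,$$
and $G_b(\theta^b)\le2R^2$ by (20). By (19), the terms $G_b(\Phi^*\theta^b-\theta^b)$ thus average to at most $4R^2/H+o(1)$, uniformly in $h$.

On the left side of (22), dropping $\mathbb E_t$ introduces bounded martingale differences which do not depend on $h$. Their average tends to zero almost surely. The remaining $Q$-terms telescope within each epoch, to at least $-2R^2$ by (20). Since $h$ is bounded, an incomplete last epoch is negligible. We obtain
$$\kappa\sup_{h\in\mathcal H'}\Delta_T(h)\le\frac{5\varepsilon}{1-\rho}+\frac{6R^2}H+o(1).$$
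Substituting $\kappa=(1-\rho)^2/L$ and $R=2/(1-\rho)$ completes the proof. ∎
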